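\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
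\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\title{Spurious Minima of Reshaped Wirtinger Flow:\\ Exact Growth Rate and Sharp Initialization Requirement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the guarantee of reshaped Wirtinger flow (RWF) for real Gaussian phase retrieval can be improved. Zhang, Zhou, Liang and Chi \cite{zhang} proved that RWF recovers $\bx\in\bbR^n$ from $m=\cO(n)$ magnitudes when it starts near $\pm\bx$. They also suggested that its loss has no spurious local minima once $m/n$ is large. We show that additional measurements in fact create local minima. If $m/n\to\alpha$ and $\alpha$ exceeds a universal constant, then with high probability there are $\exp(n\Sigma(\alpha)+o(n))$ of them, where $\Sigma$ is explicit and increasing. For large $\alpha$ this number is about $(1.85\,m/n)^{n/2}$. We further determine, up to a constant factor, the initialization that RWF requires. It converges to the signal from every bounded starting point with correlation at least $C\sqrt{n/m}$. In contrast, there are exponentially many balls with correlation at least $c\sqrt{n/m}$, of radius independent of the dimension, in which almost every starting point leads to a spurious minimum.
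\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal whose linear measurements are known only in magnitude. We consider the real Gaussian model.

\begin{problem}
Recover $\bx\in\bbR^n$, up to sign, from $y_i=|\ba_i^T\bx|$, $i=1,\dots,m$, where the vectors $\ba_i\sim\cN(0,\bI)$ are independent and known.
\end{problem}

The \emph{reshaped Wirtinger flow} (RWF) of Zhang, Zhou, Liang and Chi \cite{zhang} minimizes the amplitude loss
\begin{equation}\label{eq:loss}
\ell(\bz):=\frac1{2m}\sum_{i=1}^m\big(|\ba_i^T\bz|-y_i\big)^2
\end{equation}
by the iteration
\begin{equation}\label{eq:rwf}
\bz^{(t+1)}=\bz^{(t)}-\mu\nabla\ell(\bz^{(t)}),\qquad
\nabla\ell(\bz):=\frac1m\sum_{i=1}^m\big(\ba_i^T\bz-y_i\sgn(\ba_i^T\bz)\big)\ba_i ,
\end{equation}
with $\sgn(0)=0$ and suggested step size $\mu=0.8$. Their main theorem gives geometric convergence with $m=\cO(n)$ measurements. The sample size is of optimal order, but the proof needs a starting point within $\|\bx\|/10$ of $\pm\bx$.

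The conclusion of \cite{zhang} considers removing this requirement. It reports spurious local minima for $m<10n$, and argues that they disappear for $m\gg n$ because $\ell$ approaches its expectation, which has none. The goal of this paper is to find out how many local minima $\ell$ really has, and how much they restrict the initialization.

\subsection{Our Contribution}

Let $m/n\to\alpha$, where $\alpha$ is any constant above a universal threshold. Our results are as follows.
\begin{itemize}
\item Geometrically, we find the exact exponential growth rate $\Sigma(\alpha)$ of the number of local minimizers of $\ell$ (Theorem \ref{th:count}). The result concerns the typical number, and not only its mean. The rate increases with $\alpha$ and is unbounded, so no constant oversampling makes the landscape benign. The same count applies to the fixed points of alternating projections.
\item Algorithmically, we show that the initialization requirement of \cite{zhang} can be relaxed to a correlation of $C\sqrt{n/m}$ with the signal (Theorem \ref{th:basin}).
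\item We show that this order cannot be improved (Theorem \ref{th:traps}). At correlation $c\sqrt{n/m}$ there are at least $\alpha^{n/2}$ spurious minimizers. Each is the center of a ball of dimension-free radius from which RWF fails for almost every starting point.
\end{itemize}

\subsection{Connection to Related Work}

Suitably perturbed amplitude losses have no spurious local minima with $\cO(n)$ measurements \cite{cai}. McRae \cite{mcrae} proved that the unsmoothed loss is benign after a constant amount of overparametrization, and left open whether overparametrization is needed. Theorem \ref{th:count} shows that it is needed in the real case. For complex measurements and $m\gtrsim n^2$, Waldspurger \cite{waldspurger} showed that alternating projections have no stagnation points except possibly near the orthogonal complement of the signal. Theorem \ref{th:basin} is a real counterpart for all $m\gtrsim n$. Its proof follows the usual comparison with the population problem, used for a different loss in \cite{davis}.

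The closest work is by Wang, D\'iaz and Jiang \cite{wang}. They study the robust loss $\sum_i|(\ba_i^T\bz)^2-y_i^2|$ for fixed $n\ge4$ and $m\to\infty$. They prove that the expected number of spurious minima is $\Omega(m^{n/2-1})$, and that one exists with limiting probability at least $0.136$. Their minima sit at convex kinks, which \eqref{eq:loss} does not have. We treat the regime $m\asymp n$, obtain matching upper and lower exponents with probability tending to one, and follow the algorithm itself near the minima.

For smooth empirical risks, the Kac--Rice method gives formulas or bounds for the \emph{expected} number of critical points and minima \cite{maillard,asgari,bonnaire}; typical numbers are predicted in \cite{maillard} by the replica method. For spin glasses, see \cite{addario} for expected numbers of local optima and \cite{subag} for a second moment analysis of critical points. We are not aware of an earlier rigorous computation of a positive typical growth rate for a phase retrieval loss.

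Several ideas in our proof are borrowed. Upgrading a second moment bound by concentration goes back to Frieze \cite{frieze}. Margins and isoperimetry are used in a similar way for locally optimal bisections in \cite{minzer}. Our trapping argument is a version with memory of the energy argument for threshold networks \cite{hopfield}.

\subsection{Paper Organization and Notations}

Section \ref{sec:count} counts the local minimizers. Section \ref{sec:init} characterizes the initialization requirement, and Section \ref{sec:concl} lists what remains open. The appendices contain the proofs.

By scaling and rotation, $\bx$ is the first standard basis vector. The matrix $\bA$ has rows $\ba_i^T$, $\bP$ is the orthogonal projection onto its range, and $\bg:=\bA\bx$, so that $\by=|\bg|$. We write $\odot$ for the entrywise product, $\corr(\bz):=|\bz^T\bx|/\|\bz\|$, $\gamma$ for the law $\cN(0,1)$, and $H(p):=-p\log p-(1-p)\log(1-p)$. We set $\kappa:=1/\alpha$ and $r_0:=2/\pi$. The phrase \emph{with high probability} (w.h.p.) means with probability tending to one as $n\to\infty$ and $m/n\to\alpha$. Throughout, $\alpha_0$ is a sufficiently large universal constant.

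\section{Local Minimizers of the RWF Loss}\label{sec:count}

\subsection{Stable Sign Patterns and Why They Are Numerous}

For a sign pattern $\bs\in\{\pm1\}^m$, define
\[
\bv_{\bs}:=\by\odot\bs,\qquad \bz_{\bs}:=(\bA^T\bA)^{-1}\bA^T\bv_{\bs},\qquad \bh_{\bs}:=\bA\bz_{\bs}=\bP\bv_{\bs}.
\]
We call $\bs$ \emph{stable} if every entry of $\bs\odot\bh_{\bs}$ is positive. Stable patterns are exactly the fixed points of the alternating projection map $\bs\mapsto\sgn(\bP\bv_{\bs})$.

\begin{lemma}\label{lem:stable}
Let $m\ge n\ge2$. Almost surely, no entry of any $\bh_{\bs}$ vanishes, and $\bs\mapsto\bz_{\bs}$ is a bijection from the stable patterns onto the local minimizers of $\ell$.
\end{lemma}
\begin{proof}
Given $\bg$, the $i$th entry of $\bh_{\bs}$ is a rational function of the other columns of $\bA$. It equals $\pm y_i\ne0$ when $\bv_{\bs}$ is in the range of $\bA$, so it is almost surely nonzero. Next, $\ell(\bz)=\min_{\bs}\|\bA\bz-\bv_{\bs}\|^2/(2m)$, and $\bs$ attains the minimum exactly when $\bs\odot\bA\bz\ge0$. A local minimizer of $\ell$ minimizes each quadratic that attains the minimum, so it equals $\bz_{\bs}$ for a stable $\bs$. Conversely, for stable $\bs$ the loss coincides with that quadratic near $\bz_{\bs}$, and $\bs=\sgn(\bA\bz_{\bs})$.
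\end{proof}

A local minimizer is \emph{spurious} if it differs from $\pm\bx$. Here is a heuristic reason to expect many of them; it is not used in the proofs. The expected gradient vanishes on the sphere $\{\bz\perp\bx:\|\bz\|=r_0\}$. The hyperplanes $\ba_i^\perp$ cut this sphere into about $(m/n)^n$ cells of width $n/m$. Sampling noise moves the least-squares solution of a cell by about $\sqrt{n/m}$. The solution therefore stays in its own cell with probability about $(n/m)^{n/2}$, which leaves $(m/n)^{n/2}$ stable cells.

\subsection{Exact Growth Rate}

Let $g,u$ be independent standard Gaussian variables. For $0\le\tau\le1$, define
\begin{equation}\label{eq:F}
\begin{aligned}
F(\tau)&:=\mE_g\log\mE_u\exp(\tau|g||u|),&\quad \sigma(\tau)&:=\sqrt{1+\tau F'(\tau)},\\
r(\tau)&:=F'(\tau)/\sigma(\tau),& D(\tau)&:=\log\sigma(\tau)+\tfrac12\tau F'(\tau)-F(\tau),
\end{aligned}
\end{equation}
and let
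\begin{equation}\label{eq:Sigma}
\Sigma(\alpha):=\frac\alpha2H\Big(\frac1\alpha\Big)+\max_{0\le\tau\le1}\left\{\frac12\log\frac{r(\tau)^2}{1-r(\tau)^2}-\alpha D(\tau)\right\}.
\end{equation}

\begin{theorem}\label{th:count}
Let $N$ be the number of local minimizers of $\ell$. If $m/n\to\alpha\ge\alpha_0$, then
\[
\frac1n\log N\longrightarrow\Sigma(\alpha)\quad\text{in probability.}
\]
The function $\Sigma$ is strictly increasing on $[\alpha_0,\infty)$, and
\begin{equation}\label{eq:asym}
\Sigma(\alpha)=\frac12\log\frac{4\ee\,\alpha}{\pi^2-4}+\cO(1/\alpha).
\end{equation}
\end{theorem}
\begin{proof}[Outline of the Proof]
The upper bound is a first moment computation (Appendix \ref{app:upper}). For the lower bound, we count patterns that are approximately stable with a positive margin. An entropy inequality shows that the second moment of their number matches the squared first moment at exponential scale (Appendix \ref{app:moments}). Approximate stability survives small perturbations of $\bA$, so Gaussian concentration shows that such patterns are numerous w.h.p. Finally, RWF itself turns each of them into a nearby stable pattern (Appendix \ref{app:trap}). Appendix \ref{app:lower} combines these steps.
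\end{proof}

The constant in \eqref{eq:asym} is $4\ee/(\pi^2-4)\approx1.85$. Thus, for large $\alpha$, doubling the number of measurements multiplies the number of local minimizers by roughly $2^{n/2}$.

\section{Initialization Requirement of RWF}\label{sec:init}

\subsection{Convergence from a Weakly Correlated Start}

All the spurious minimizers are nearly orthogonal to the signal, and RWF succeeds outside a thin band that contains them.

\begin{theorem}\label{th:basin}
There are universal constants $C_0,c_0,c_1,c_2>0$ such that if $m\ge c_0n$, then the following holds with probability at least $1-c_1\exp(-c_2n)$. For every $\mu\in(0,1]$ and every $\bz^{(0)}$ with
\[
0<\|\bz^{(0)}\|\le2,\qquad \corr(\bz^{(0)})\ge C_0\sqrt{n/m},
\]
the iterates \eqref{eq:rwf} converge geometrically to $\bx$ or $-\bx$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:basin}.
\end{proof}

\subsection{Traps at the Same Order of Correlation}

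A local minimizer could be harmless if it attracted only points of its own cell, which it can leave by a move that vanishes as $n\to\infty$. The next theorem shows that the failure region is much thicker.

\begin{theorem}\label{th:traps}
There is a universal constant $c_3>0$ with the following property. Let $m/n\to\alpha\ge\alpha_0$ and $0<\mu\le0.9$. There is $\rho=\rho(\alpha,\mu)>0$ such that, w.h.p., at least $\alpha^{n/2}$ local minimizers $\bz$ satisfy both of the following.
\begin{enumerate}
\item[(a)] Every point within distance $\rho$ of $\bz$ has norm at most $1$ and correlation at least $c_3\sqrt{n/m}$.
\item[(b)] From Lebesgue-almost every such point, RWF converges to a spurious local minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Theorems \ref{th:basin} and \ref{th:traps} show that the smallest correlation that guarantees success is $\Theta(\sqrt{n/m})$. Both cover the suggested step size $0.8$. The limit in (b) need not be $\bz$ itself: the iterates may change a positive fraction of their signs, but this fraction stays small forever.

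\section{Conclusion}\label{sec:concl}

We computed the growth rate of the number of local minima of the RWF loss, and found the order of the correlation that RWF needs. Uniform convergence of the gradient to its expectation confines the spurious minima to a thin band, but their number grows as the band narrows.

Theorems \ref{th:count} and \ref{th:traps} concern real measurements and a fixed ratio $\alpha\ge\alpha_0$, and we have not made $\alpha_0$ explicit. Small ratios and the sharp constant between $c_3$ and $C_0$ are left open. We also do not show that the traps have a large total volume. Our results therefore do not decide whether RWF succeeds from a random start, or how its incremental version behaves.

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}
\medskip

The constants $c,C>0$ may change from line to line and are universal unless stated otherwise. We use standard concentration, covering and Gaussian process inequalities from \cite{vershynin}. In particular, for $m\ge c_0n$, with probability at least $1-2\ee^{-n}$,
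\begin{equation}\label{eq:spec}
\|\bA^T\bA/m-\bI\|\le C\sqrt{n/m}\le0.1 .
\end{equation}

\section{Proof of Theorem \ref{th:basin}: Convergence of RWF}\label{app:basin}

For $\bz\neq0$, let $\bff(\bz):=\frac1m\sum_iy_i\sgn(\ba_i^T\bz)\ba_i$ and $\varphi(\bz):=\arcsin(\bz^T\bx/\|\bz\|)$. Differentiating $\mE|\ba^T\bz||\ba^T\bx|=r_0\|\bz\|(\cos\varphi+\varphi\sin\varphi)$ gives
\begin{equation}\label{eq:fbar}
\bar\bff(\bz):=\mE\bff(\bz)=r_0\Big(\varphi\,\bx+\cos\varphi\,\frac{\bz}{\|\bz\|}\Big),\qquad\|\bar\bff(\bz)\|\le1 .
\end{equation}

\begin{lemma}\label{lem:unif}
If $m\ge c_0n$, then $\sup_{\bz\ne0}\|\bff(\bz)-\bar\bff(\bz)\|\le C\sqrt{n/m}$ with probability at least $1-C\ee^{-cn}$.
\end{lemma}
\begin{proof}
It suffices to consider unit vectors. For unit $\bz,\bz',\bu$ and integers $p\ge1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mom}
\mE\big|y_i(\sgn\ba_i^T\bz-\sgn\ba_i^T\bz')\,\ba_i^T\bu\big|^p\le C^pp!\,\|\bz-\bz'\|^{1/2}.
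\end{equation}
Let $J:=\lceil2\log_2(m/n)\rceil$. For $0\le j\le J$, take a $2^{-j}$-net of the sphere with at most $(3\cdot2^j)^n$ points, and let $\bz_j$ be its point nearest to $\bz$. Apply Bernstein's inequality, with a union bound over the nets and over a $1/2$-net for $\bu$. Except with probability $\ee^{-jn}$, all increments of $\bff-\bar\bff$ from $\bz_{j-1}$ to $\bz_j$ have norm at most $C(2^{-j/4}\sqrt{jn/m}+jn/m)$. The values at level $0$ are likewise at most $C\sqrt{n/m}$. The total is at most $C(\sqrt{n/m}+J^2n/m)$.

It remains to pass from $\bz_J$ to $\bz$. A sign can differ only if $|\ba_i^T\bz_J|\le n/m$ or $|\ba_i^T(\bz-\bz_J)|>n/m$. The first case covers at most $CJn$ indices for every net point, by a binomial tail bound. The second covers at most $Cn$ indices, by \eqref{eq:spec}. A union bound shows that all submatrices $\bA_S$ with at most $CJn$ rows satisfy $\|\bA_S\|^2\le CJ^2n$. These bounds fail with probability at most $C\ee^{-n}$. Since $\|\by_S\|\le\|\bA_S\|$, we obtain $\|\bff(\bz)-\bff(\bz_J)\|\le CJ^2n/m$. By \eqref{eq:mom}, $\|\bar\bff(\bz)-\bar\bff(\bz_J)\|\le Cn/m$. Finally, $J^2n/m\le C\sqrt{n/m}$.
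\end{proof}

By Lemma \ref{lem:unif} and \eqref{eq:spec}, one step from a point with $0<\|\bz\|\le2$ has the form
\begin{equation}\label{eq:step}
\bz^+=(1-\mu)\bz+\mu\big(\bar\bff(\bz)+\bw\big),\qquad\|\bw\|\le\epsilon:=C\sqrt{n/m}.
\end{equation}
Take $c_0$ so large that $\epsilon\le1/200$. Then $\|\bz^+\|\le2$. By symmetry, assume $\varphi(\bz^{(0)})\ge10\epsilon$. We consider three regimes.

$\bullet$ \textbf{Regime 1}: $10\epsilon\le\varphi:=\varphi(\bz)\le\pi/2-1/20$. The function
\[
d(\bu):=\bu^T\bx\cos\varphi-\|\bu-(\bu^T\bx)\bx\|\sin\varphi=\|\bu\|\sin(\varphi(\bu)-\varphi)
\]
is $1$-Lipschitz. It is linear on nonnegative combinations of $\bz$ and $\bx$, with $d(\bz)=0$ and $d(\bx)=\cos\varphi$. Hence $d(\bz^+)\ge\mu(r_0\varphi\cos\varphi-\epsilon)\ge\mu\epsilon$. The angle $\varphi$ thus increases by at least $\mu\epsilon/2$ per step, until the regime is left.

$\bullet$ \textbf{Regime 2}: the angle $\vartheta$ between $\bz$ and $\bx$ is at most $1/20$. Here $\bar\bff(\bz)-\bx=r_0(\sin\vartheta\,\bz/\|\bz\|-\vartheta\bx)$ has norm at most $\vartheta^2$. So $\bar\bff(\bz)+\bw$ is within $1/100$ of $\bx$. The regime is a convex cone, so the iterates remain in it, and $\|\bz^+-\bx\|\le(1-\mu)\|\bz-\bx\|+\mu/100$. Eventually they stay within $1/10$ of $\bx$.

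$\bullet$ \textbf{Regime 3}: $\|\bz-\bx\|\le1/10$. By \cite[Appendix C]{zhang}, with probability at least $1-C\ee^{-cm}$, all such points satisfy $\langle\nabla\ell(\bz),\bz-\bx\rangle\ge0.7\|\bz-\bx\|^2$. Also $\ell(\bz)\le0.55\|\bz-\bx\|^2$ by \eqref{eq:spec}. The loss is a quadratic with Hessian $\bA^T\bA/m$ minus a convex function with subgradient $\bff$. Therefore
\[
\ell(\bz^+)\le\ell(\bz)-0.45\mu\|\nabla\ell(\bz)\|^2\le(1-0.4\mu)\ell(\bz).
\]
Thus $\ell$, $\|\nabla\ell\|$ and $\|\bz-\bx\|$ decay geometrically. This proves Theorem \ref{th:basin}. \qed

We record a consequence. A local minimizer solves $\bA^T\bA\bz/m=\bff(\bz)$, so it is a fixed point of \eqref{eq:rwf} with $0<\|\bz\|\le2$. Theorem \ref{th:basin}, \eqref{eq:fbar} and \eqref{eq:step} show that, w.h.p., every spurious minimizer satisfies
\begin{equation}\label{eq:loc}
\corr(\bz)\le C\sqrt\kappa,\qquad\big|\|\bz\|-r_0\big|\le C\sqrt\kappa .
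\end{equation}

\section{Proof of Theorem \ref{th:count}: Upper Bound}\label{app:upper}

\subsection{Properties of the rate}\label{app:rate}

Given $g\sim\gamma$, let $U$ have density proportional to $\exp(\tau|g||u|)$ with respect to $\gamma(du)$. Then $\mE|g||U|=F'(\tau)$, and integration by parts gives $\mE U^2=\sigma^2$, where $\sigma=\sigma(\tau)$. The conditional density of $\xi:=U/\sigma$ with respect to $\gamma$ is
\begin{equation}\label{eq:psi}
\psi_\tau(g,\xi)=\frac{\sigma\exp\big(\tau\sigma|g||\xi|-(\sigma^2-1)\xi^2/2\big)}{\mE_u\exp(\tau|g||u|)}.
\end{equation}
It follows that $\mE\xi^2=1$, $\mE|g||\xi|=r(\tau)\in(0,1)$, and $\mE\log\psi_\tau(g,\xi)=D(\tau)$. In particular, $D(\tau)$ is a relative entropy and is positive for $\tau>0$.

From $F(\tau)=r_0\tau+(1-r_0)\tau^2/2+\cO(\tau^3)$ we get
\[
r(\tau)=r_0+c_F\tau+\cO(\tau^2),\qquad D(\tau)=c_F\tau^2/2+\cO(\tau^3),\qquad c_F:=1-r_0-r_0^2/2>0 .
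\]
So $D(\tau)\ge c\tau^2$ on $[0,1]$, and any maximizer $\tau_*$ in \eqref{eq:Sigma} is $\cO(\kappa)$. The maximum is $\frac12\log\frac{4}{\pi^2-4}+\cO(\kappa)$, which gives \eqref{eq:asym}. The maximum is also convex in $\alpha$, with slopes $-D(\tau_*)=\cO(\alpha^{-2})$. The first term of \eqref{eq:Sigma} has derivative at least $1/(2\alpha)$. Hence $\Sigma$ is strictly increasing for large $\alpha$.

\subsection{The first moment}

Condition on $\bg$ and rescale it so that $\|\bg\|^2=m$. This changes neither $\bP$ nor the stable patterns, and empirical averages over $\bg$ still converge in probability to their Gaussian values. The matrix $\bP-\bg\bg^T/m$ is a uniformly random projection of rank $n-1$ in $\bg^\perp$.

For $\bs\ne\pm\sgn\bg$, write
\[
\bh_{\bs}=r(\bxi+b\bg),\qquad\bxi\perp\bg,\quad\|\bxi\|^2=m,\quad r>0 .
\]
Then $r=\bv_{\bs}^T\bxi/m$ and $rb=\bv_{\bs}^T\bg/m$. By \eqref{eq:spec} and \eqref{eq:loc}, it suffices to count stable patterns with $|r-r_0|,|b|\le C\sqrt\kappa$.

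The law of $\bxi$ is invariant under rotations of $\bg^\perp$ that fix the component of $\bv_{\bs}$ in $\bg^\perp$. Its squared cosine with that component is $r^2/(1-r^2b^2)$ and has law $\mathrm{Beta}(\frac{n-1}2,\frac{m-n}2)$. For a uniform direction the law is $\mathrm{Beta}(\frac12,\frac{m-2}2)$. So the density of $\bxi$ with respect to the uniform measure on its sphere is
\begin{equation}\label{eq:dens}
c_{m,n}\bone_{\{r>0\}}\Big(\frac{r^2}{1-r^2-r^2b^2}\Big)^{\frac{n-2}2},\qquad
c_{m,n}:=\frac{2B(\frac12,\frac{m-2}2)}{B(\frac{n-1}2,\frac{m-n}2)}=\ee^{mH(\kappa)/2+o(m)}.
\end{equation}
A stable pattern equals $\sgn(\bxi+b\bg)$, and for fixed $\bxi$ at most $m+1$ patterns have this form. Define
\[
M(b'):=\frac1m\sum_iy_i|\xi_i+b'g_i|\ \ge\ \frac1m\bv_{\bs}^T(\bxi+b'\bg)=r(1+bb').
\]
For a stable pattern, equality holds at $b'=b$. Therefore
\begin{equation}\label{eq:two}
M(0)\ge r,\qquad M(b/2)-M(b)\ge-rb^2/2 .
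\end{equation}

Cover the range of $(r,b)$ by a grid of mesh $\omega$. Since $M$ is $1$-Lipschitz, the expected count is at most $m+1$ times a sum over grid points. Each term is $\ee^{C\omega m}$ times the weight \eqref{eq:dens} times the probability that a uniform $\bxi$ satisfies \eqref{eq:two} up to $C\omega$. We may generate the uniform $\bxi$ by projecting and normalizing a standard Gaussian vector. The distance between the two is independent of $\bxi$ and is $o(\sqrt m)$ in probability. At the cost of a factor $2$, we may thus take $\bxi$ standard Gaussian and add the condition $\|\bxi\|^2\le(1+\omega)m$.

Fix a grid point and choose $\tau=\cO(\sqrt\kappa)$ with $r(\tau)=\max\{r,r_0\}$, taking $\tau=0$ if $r\le r_0$. On the event considered, \eqref{eq:psi} and the first inequality in \eqref{eq:two} give
\[
\sum_i\log\psi_\tau(g_i,\xi_i)\ge m\big(D(\tau)-C\omega\big).
\]
Change the law of each $\xi_i$ to $\psi_\tau(g_i,\cdot)\gamma$. Under this law, $m(M(b/2)-M(b))$ is a sum of independent variables $X_i$ with $|X_i|\le y_i^2|b|/2$ and
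\[
\mE X_i=-y_i\int_{|b|y_i/2}^{|b|y_i}\bbP\{|\xi_i|\le u\}\,du .
\]
Average over $g_i\sim\gamma$, divide by $b^2$, and let $(\tau,b)\to0$. By Fatou's lemma, the upper limit is at most $-\frac38\sqrt{2/\pi}\,\mE|g|^3=-\frac34r_0<-0.47$. For small $\kappa$, the averaged mean is therefore at most $-0.45b^2$, while $r/2\le0.35$. Apply Chernoff's bound with parameter $1/10$, Hoeffding's lemma, and $\mE g^4=3$. The second inequality in \eqref{eq:two} then has probability at most
\[
\exp\Big(m\Big[\frac{0.35-0.45}{10}b^2+\frac3{800}b^2+C\omega\Big]\Big)\le\exp\big(-m[b^2/200-C\omega]\big).
\]
The grid point thus contributes an exponent, per measurement, of at most
\[
\frac{H(\kappa)}2+\frac\kappa2\log\frac{r(\tau)^2}{1-r(\tau)^2}+C\kappa b^2-D(\tau)-\frac{b^2}{200}+C\omega\le\kappa\Sigma(\alpha)+C\omega .
\]
Since $\omega$ is arbitrary, Markov's inequality gives $n^{-1}\log N\le\Sigma(\alpha)+o(1)$ in probability. \qed

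\section{Moments of the Number of Approximately Stable Patterns}\label{app:moments}

\subsection{Counting by empirical law}

Let $k\in\{1,2\}$. For patterns $\bs^1,\dots,\bs^k$, let $L_{\bs^1,\dots,\bs^k}$ be the empirical law of the $m$ points
\[
\big(g_i,\ (s^a_i)_{a\le k},\ ((\bh_{\bs^a})_i)_{a\le k}\big).
\]
We measure distances between laws by the quadratic Wasserstein metric $\mathsf W$.

Let $\nu$ be a law of $(g,\bs,\bh)\in\bbR\times\{\pm1\}^k\times\bbR^k$ with finite second moments and $g\sim\gamma$. Put $\bv:=|g|\bs$ and $\be:=\bv-\bh$, and let $\Gamma,\Gamma_h,\Gamma_e$ be the second moment matrices of $\bv,\bh,\be$. Call $\nu$ \emph{feasible} if $\mE\bh\be^T=0$ and $\Gamma_h,\Gamma_e$ are invertible. For feasible $\nu$, define
\begin{equation}\label{eq:Psi}
\Psi(\nu):=\Ent(\bs,\bh\mid g)+\frac k2\big(H(\kappa)-\log2\pi\ee\big)-\frac{1-\kappa}2\log\det\Gamma_h-\frac\kappa2\log\det\Gamma_e .
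\end{equation}
Here $\Ent$ is entropy with respect to counting measure times Lebesgue measure. Otherwise set $\Psi(\nu):=-\infty$.

\begin{lemma}\label{lem:ldp}
Assume $\mE g\bv=\mE g\bh=0$ and that $\Gamma$ is invertible. The upper and lower limits, as $n\to\infty$, of
\[
\frac1m\log\mE\,\#\{(\bs^1,\dots,\bs^k):\mathsf W(L_{\bs^1,\dots,\bs^k},\nu)<\epsilon\}
\]
both tend to $\Psi(\nu)$ as $\epsilon\downarrow0$.
\end{lemma}
\begin{proof}
Every empirical law satisfies $\mE\bh\be^T=0$ exactly, so we may assume that $\nu$ does. Choose the patterns uniformly and independently of $\bA$. The expected count is $2^{km}$ times the probability of the event in question.

Condition on $\bg$ and the patterns. Let $\bX$ have as columns the projections of $\bv_{\bs^a}$ onto $\bg^\perp$. On the event considered, $\hat\Gamma:=\bX^T\bX/m$ is close to $\Gamma$, and the removed components have norm $\cO(\epsilon\sqrt m)$. Put $\bU:=\bX\hat\Gamma^{-1/2}$ and $\Lambda:=\bU^T\bP\bU/m$. By rotation invariance,
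\begin{equation}\label{eq:PU}
\bP\bU=\bU\Lambda+\bW(\Lambda-\Lambda^2)^{1/2}.
\end{equation}
Here $\bW$ is independent of $\Lambda$ and uniform among the matrices with $\bW^T\bW=m\bI$ whose columns are orthogonal to $\bg$ and $\bU$. The matrix $\Lambda$ has the matrix beta law \cite[Section 3.3]{muirhead}, with density proportional to $(\det\Lambda)^{(n-k-2)/2}\det(\bI-\Lambda)^{(m-n-k-1)/2}$.

Our event forces $\Lambda$ to be near $\Lambda_\nu:=\Gamma^{-1/2}\Gamma_h\Gamma^{-1/2}$. By Laplace's method, shrinking neighborhoods of $\Lambda_\nu$ have exponent
\begin{equation}\label{eq:beta}
\frac k2H(\kappa)+\frac\kappa2\log\det\Lambda_\nu+\frac{1-\kappa}2\log\det(\bI-\Lambda_\nu).
\end{equation}
As $\Gamma=\Gamma_h+\Gamma_e$, this settles the case where $\Gamma_h$ or $\Gamma_e$ is singular. Otherwise, define $\bw$ by
\[
\Gamma^{-1/2}\bh=\Lambda_\nu\Gamma^{-1/2}\bv+(\Lambda_\nu-\Lambda_\nu^2)^{1/2}\bw ,
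\]
and let $\tilde\nu$ be the law of $(g,\bs,\bw)$. Then $\mE\bw\bw^T=\bI$, $\mE g\bw=0$ and $\mE\bw\bv^T=0$. By \eqref{eq:PU}, up to changes of radius that vanish with $\epsilon$, our event is the intersection of two independent events. The first is that $\Lambda$ is near $\Lambda_\nu$. The second is that the empirical law of $\bg$, the patterns and the rows of $\bW$ is near $\tilde\nu$.

Generate $\bW$ from a standard Gaussian $m\times k$ matrix $\bG$ by projection and polar normalization. Then $\|\bW-\bG\|_F$ is independent of $(\bg,\bs^1,\dots,\bs^k,\bW)$ and is $o(\sqrt m)$ in probability. Conversely, if the empirical law formed with $\bG$ is near $\tilde\nu$, the three moment identities above force $\|\bW-\bG\|_F/\sqrt m$ to be small. So we may replace $\bW$ by $\bG$.

The rows are now independent, and the exponent of the second event is minus the relative entropy of $\tilde\nu$ with respect to their law. The upper bound is Sanov's theorem \cite[Theorem 6.2.10]{dembo}. The lower bound is the usual change of measure, since empirical laws of samples from $\tilde\nu$ converge in $\mathsf W$. This exponent equals
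\[
\Ent(\bs,\bh\mid g)-\tfrac12\log\det\Gamma-\tfrac12\log\det(\Lambda_\nu-\Lambda_\nu^2)-k\log2-\tfrac k2\log2\pi\ee .
\]
Adding \eqref{eq:beta} and $k\log2$ gives \eqref{eq:Psi}.
\end{proof}

\subsection{The two-pattern inequality}

Let $g\sim\gamma$, and let $\xi$ have conditional density $\psi(g,\xi)$ with respect to $\gamma$. Assume that
\begin{equation}\label{eq:nice}
\psi\text{ is even in }\xi,\qquad\mE\xi^2=1,\qquad\|\psi-1\|_{L^4(\gamma\otimes\gamma)}\le\kappa^{3/4}.
\end{equation}
Put $r:=\mE|g||\xi|$ and $D:=\mE\log\psi(g,\xi)\le\|\psi-1\|_2^2\le\kappa^{3/2}$. Let $\nu_*$ be the law of $(g,\sgn\xi,r\xi)$. Its normalized residual
\[
\zeta:=\frac{|g|\sgn\xi-r\xi}{\sqrt{1-r^2}}
\]
satisfies $\mE\zeta^2=1$ and $\mE\xi\zeta=0$. Hence
\begin{equation}\label{eq:Psistar}
\Psi_*:=\Psi(\nu_*)=\frac{H(\kappa)}2+\frac\kappa2\log\frac{r^2}{1-r^2}-D ,
\end{equation}
and $\Psi_*\ge\kappa$ for small $\kappa$. A \emph{coupling} is a law with $k=2$ whose two one-pattern marginals equal $\nu_*$. We describe it by $(g,\xi,\xi')$.

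\begin{lemma}\label{lem:pair}
There is a universal $c_*\in(0,1]$ such that, for $\alpha\ge\alpha_0$ and $\psi$ satisfying \eqref{eq:nice}, every coupling $\nu$ obeys
\[
\Psi(\nu)\le2\Psi_*-c_*\kappa\,(\mE\xi\xi')^2 .
\]
\end{lemma}
\begin{proof}
In this proof, $o(1)$ refers to $\kappa\to0$ and is uniform in $\psi$ and $\nu$. Thus $r=r_0+o(1)$. Put $q:=\mE\xi\xi'$, $p:=\mE\zeta\zeta'$ and $\Delta:=\Psi(\nu)-2\Psi_*$. By evenness we may assume $q\ge0$. We may also assume $\Delta\ge-\kappa$. Then $\nu$ is feasible, so $\mE\xi\zeta'=\mE\xi'\zeta=0$.

Let $l(q):=-\frac12\log(1-q^2)$, and let $\gamma_q$ be the standard bivariate Gaussian law with correlation $q$. Let $I$ be the mutual information of $\xi$ and $\xi'$ given $g$. Let $J$ be the relative entropy of $(g,\xi,\xi')$ with respect to $\gamma\otimes\gamma_q$. Then $J=I-l(q)+2D$, and \eqref{eq:Psi} gives
\begin{equation}\label{eq:Delta}
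\Delta=-I+(1-\kappa)l(q)+\kappa l(p)=-J+2D+\kappa\big(l(p)-l(q)\big).
\end{equation}

\emph{Reduction to nearly Gaussian couplings.} Given $g$ and the two signs, $(\xi,\xi')$ is an affine function of $(\zeta,\zeta')$. The Gaussian maximum entropy bound therefore yields
\[
\log2\pi\ee-l(q)-J=\Ent(\xi,\xi'\mid g)\le\log4+\log\frac{1-r^2}{r^2}+\log2\pi\ee-l(p).
\]
So $l(p)-l(q)\le J+2$, and \eqref{eq:Delta} forces $J\le4\kappa$. By Pinsker's inequality, $(g,\xi,\xi')$ is within $o(1)$ of $\gamma\otimes\gamma_q$ in total variation. Fourth moments are bounded under both laws, so $p$ is within $o(1)$ of its Gaussian value:
\begin{equation}\label{eq:R}
p=R(q)+o(1),\qquad R(q):=\frac{r_0\arcsin q-r_0^2q}{1-r_0^2}.
\end{equation}
The function $R$ is nonnegative, increasing and strictly convex on $[0,1]$, with $R(0)=0$, $R(1)=1$ and $R(1/2)<0.23$. In particular, $R(q)<q$ on $(0,1)$.

$\bullet$ \textbf{Regime 1}: $q\ge1/2$. We show that $l(p)-l(q)\le-c$. Then \eqref{eq:Delta} gives $\Delta\le2\kappa^{3/2}-c\kappa\le-c\kappa/2$. On any fixed interval $[1/2,q_1]$ with $q_1<1$, the claim follows from \eqref{eq:R}.

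For $q>q_1$, put $X:=(\xi-\xi')/\sqrt{2(1-q)}$, $\mathcal E:=\{\sgn\xi\ne\sgn\xi'\}$ and $w:=\mE[X^2\bone_{\mathcal E}]$. Under $\gamma_q$, the variable $X$ is standard Gaussian and $\mathcal E$ has probability $\arccos(q)/\pi$. Since $\mE X^2=1$, we have $1-w\ge\mE[\min\{X^2,M\}\bone_{\mathcal E^c}]$ for every $M$. Total variation closeness thus makes $w$ arbitrarily small if $q_1$ is close to $1$ and $\kappa$ is small.

Outside $\mathcal E$ we have $\sqrt{1-r^2}(\zeta-\zeta')=-r(\xi-\xi')$. Feasibility gives $\mE X(\zeta-\zeta')=0$. Splitting this expectation over $\mathcal E$ and its complement, and using Cauchy--Schwarz on $\mathcal E$, gives
\[
r\sqrt{1-q}\,(1-w)\le\sqrt{w(1-r^2)(1-p)} .
\]
For small $w$ it follows that $1-q\le(1-p)/4$. As $p\ge0$ by \eqref{eq:R}, we get $l(p)-l(q)\le-\frac12\log2$.

$\bullet$ \textbf{Regime 2}: $q<1/2$. Now $|p|\le1/4$ by \eqref{eq:R}, so $l(p)\le0.6p^2$. For $f\in L^2(\gamma\otimes\gamma)$, let $f_j(g)$ be its normalized Hermite coefficients in $\xi$. Mehler's formula states that
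\[
B_f(q):=\mE_{\gamma\otimes\gamma_q}\big[f(g,\xi)f(g,\xi')\big]=\sum_{j\ge0}q^j\,\mE f_j(g)^2\le\|f\|_2^2 .
\]
We use three consequences. First, $\psi_0=1$ and $\psi_1=0$, so $B_\psi(q)\le1+\kappa^{3/2}q^2$. Second, $\psi\zeta$ is odd in $\xi$, so
\[
0\le B_{\psi\zeta}(q)\le2qB_{\psi\zeta}(1/2)=2q\big(R(1/2)+o(1)\big)\le q/2 .
\]
Third, $f:=\psi\zeta^2\exp(\kappa\zeta^2/2)$ has bounded $L^2$ norm, by H\"older's inequality.

Let $K_q$ be the density of $\gamma_q$ with respect to $\gamma\otimes\gamma$. Its logarithm is quadratic, and $\mE_\nu\log K_q=l(q)$. The quantity $I$ is the relative entropy of $\nu$ with respect to the conditionally independent coupling. Apply the Gibbs variational inequality to the function $\log K_q+\kappa p\zeta\zeta'$, and use $\ee^u\le1+u+u^2\ee^{|u|}$:
\begin{align*}
I&\ge l(q)+\kappa p^2-\log\mE_{\gamma\otimes\gamma_q}\big[\psi(g,\xi)\psi(g,\xi')\exp(\kappa p\zeta\zeta')\big]\\
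&\ge l(q)+\kappa p^2-\kappa^{3/2}q^2-\kappa|p|q/2-C\kappa^2p^2 .
\end{align*}
Insert this in \eqref{eq:Delta}, with $l(q)\ge q^2/2$ and $|p|q\le(p^2+q^2)/2$. We obtain
\[
\Delta\le-\kappa\big(q^2/4+0.15p^2-o(1)(p^2+q^2)\big)\le-\kappa q^2/5 .\qedhere
\]
\end{proof}

\subsection{From moments to high probability}

For $\psi$ satisfying \eqref{eq:nice}, define
\[
\cF_\epsilon:=\{\bs:\mathsf W(L_{\bs},\nu_*)<\epsilon\},\qquad
\cP_\epsilon:=\{(\bs,\bs')\in\cF_\epsilon^2:\|\bh_{\bs}-\bh_{\bs'}\|\le\sqrt m/2\}.
\]

\begin{lemma}\label{lem:whp}
For every $\delta>0$ and all sufficiently small $\epsilon>0$, w.h.p.,
\[
|\cF_\epsilon|\ge\ee^{m(\Psi_*-\delta)},\qquad|\cP_\epsilon|\le\ee^{m(2\Psi_*-c_*\kappa/4+\delta)} .
\]
\end{lemma}
\begin{proof}
The set of couplings is $\mathsf W$-compact. As $\epsilon\downarrow0$, the laws $L_{\bs,\bs'}$ with $\bs,\bs'\in\cF_\epsilon$ approach it uniformly. Near a coupling with invertible $\Gamma$, Lemmas \ref{lem:ldp} and \ref{lem:pair} bound the exponent of the expected number of pairs by $2\Psi_*-c_*\kappa q^2$. If $\Gamma$ is singular, then $s'=s$ almost surely or $s'=-s$ almost surely. Nearby pairs then agree, up to a global sign, outside a vanishing fraction of coordinates. Their exponent is at most $\Psi_*\le2\Psi_*-c_*\kappa$. Limits of pairs in $\cP_\epsilon$ have $2r^2(1-q)\le1/4$, hence $q\ge1/2$. A finite covering now gives
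\[
\lim_{\epsilon\downarrow0}\limsup_n\frac1m\log\mE|\cF_\epsilon|^2\le2\Psi_*,\qquad
\lim_{\epsilon\downarrow0}\limsup_n\frac1m\log\mE|\cP_\epsilon|\le2\Psi_*-\frac{c_*\kappa}4 .
\]
Markov's inequality proves the bound on $|\cP_\epsilon|$.

For the other bound, take $\delta'<\delta$ very small compared with $\epsilon^2$, and then take $\epsilon'\le\epsilon/2$ small. Consider the set of matrices for which
\[
|\cF_{\epsilon'}|\ge\tfrac12\ee^{m(\Psi_*-\delta')},\qquad\sigma_{\min}(\bA)\ge\sqrt m/2,\qquad\|\bg\|\le2\sqrt m .
\]
By Lemma \ref{lem:ldp} and the Paley--Zygmund inequality, the first condition has probability at least $\frac14\ee^{-3\delta'm}$. The others fail with probability at most $\ee^{-cm}$. So the set has measure at least $\ee^{-4\delta'm}$ for large $m$.

By Gaussian concentration, w.h.p.\ the actual matrix $\bA$ is within Frobenius distance $3\sqrt{\delta'm}$ of some $\bA'$ in this set. Then $\|\bP-\bP'\|\le\|\bA-\bA'\|/\sigma_{\min}(\bA')\le6\sqrt{\delta'}$. Each $\bh_{\bs}$ thus moves by at most $15\sqrt{\delta'm}$, and each $L_{\bs}$ by at most $18\sqrt{\delta'}\le\epsilon/2$. Hence $\cF_{\epsilon'}(\bA')\subset\cF_\epsilon(\bA)$.
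\end{proof}

\section{Trapping of RWF near Approximately Stable Patterns}\label{app:trap}

\begin{lemma}\label{lem:trap}
Fix $\alpha\ge\alpha_0$, $0<\mu\le0.9$ and $\theta>0$. For all sufficiently small $\eta>0$, the following holds w.h.p.\ simultaneously for all patterns $\bs$ with
\begin{equation}\label{eq:margin}
\|(\theta\bone-\bs\odot\bh_{\bs})_+\|\le\eta^3\sqrt m .
\end{equation}
From almost every $\bz^{(0)}$ with $\|\bz^{(0)}-\bz_{\bs}\|\le\eta^3$, RWF converges to $\bz_{\bs'}$ for a stable pattern $\bs'$. This pattern differs from $\bs$ in at most $\eta m$ coordinates, and $\|\bv_{\bs'}-\bv_{\bs}\|^2\le8\eta^{4/5}m$.
\end{lemma}
\begin{proof}
Here constants may depend on $\alpha,\mu,\theta$, but not on $\eta$ or $n$. Put $\bW:=\bI-\mu\bA^T\bA/m$ and $\lambda:=1-0.9\mu$. By \eqref{eq:spec}, $0\prec\bW\preceq\lambda\bI$. For $j\ge0$, define
\[
\bK_j:=\frac\mu m\bA\bW^j\bA^T,\qquad k_j:=\frac1m\tr\bK_j,\qquad\bQ_j:=\bK_j-k_j\bI .
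\]
Then $\|\bK_j\|\le\lambda^j$.

\emph{The good event.} Given $\bA^T\bA$, the law of $\bK_j$ is invariant under orthogonal conjugation. Let $\delta_j:=(j+1)\lambda^j\eta^{1/5}$. By concentration on the sphere, a fixed unit vector $\bd$ has $|\bd^T\bQ_j\bd|>\delta_j/2$ with probability at most $2\exp(-c(j+1)^2\eta^{2/5}m)$. The union of $1/4$-nets over all supports of size $\lfloor2\sqrt\eta\,m\rfloor$ has at most $\exp(C\sqrt\eta\log(1/\eta)m)$ points. So, w.h.p., for all $j$,
\begin{equation}\label{eq:rip}
|\bd^T\bQ_j\bd'|\le\delta_j\|\bd\|\|\bd'\|\quad\text{whenever }|\operatorname{supp}\bd\cup\operatorname{supp}\bd'|\le2\sqrt\eta\,m .
\end{equation}
By the law of large numbers, also w.h.p.,
\begin{equation}\label{eq:y}
\sum_iy_i^2\bone_{\{y_i>\eta^{-1/10}\}}\le\eta^3m,\qquad\#\{i:y_i\le\eta/2\}\le\eta m/2 .
\end{equation}
The rest of the proof is deterministic.

\emph{The dynamics.} The update is piecewise affine with invertible linear part $\bW$. Hence, for almost every start, no entry of any $\bA\bz^{(t)}$ vanishes. Let $S_t$ be the set of indices where $\sgn(\bA\bz^{(t)})$ differs from $\bs$. Put $\bd_t:=\by\odot\sgn(\bA\bz^{(t)})-\bv_{\bs}$, with $\bd_t:=0$ and $S_t:=\emptyset$ for $t<0$. Since $\bA^T(\bh_{\bs}-\bv_{\bs})=0$, unrolling \eqref{eq:rwf} gives
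\begin{equation}\label{eq:unroll}
\bA\bz^{(t)}=\bh_{\bs}+\bA\bW^t(\bz^{(0)}-\bz_{\bs})+\sum_{j\ge0}\bQ_j\bd_{t-1-j}+\sum_{j\ge0}k_j\bd_{t-1-j}.
\end{equation}

We prove by induction on $T\ge0$ that $|S_T|\le\eta m$. Assume this for all earlier times. By \eqref{eq:y}, $\|\bd_t\|^2\le8\eta^{4/5}m$ for $t<T$. So $\|\bA\bz^{(T)}-\bh_{\bs}\|\le C\eta^{2/5}\sqrt m$. Together with \eqref{eq:margin}, this gives the preliminary bound
\[
|S_T|\le C\eta^{4/5}m\le\sqrt\eta\,m .
\]
Thus \eqref{eq:rip} applies to vectors supported on any four of the sets $S_t$, $t\le T$.

Let $\bu_t:=\bd_t-\bd_{t-1}$. Say that $i$ \emph{enters} at time $t$ if $i\in S_t\setminus S_{t-1}$, and \emph{exits} if $i\in S_{t-1}\setminus S_t$. Let $e_i$ be its number of exits up to time $T$, and put
\[
X:=4\sum_iy_i^2e_i,\qquad V:=\sum_{t=0}^T\|\bu_t\|^2=\|\bd_T\|^2+2X .
\]
Each nonzero entry of $\bu_t$ has the sign of the same entry of $\bA\bz^{(t)}$. Therefore
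\begin{equation}\label{eq:sum}
0\le\sum_{t=0}^T\bu_t^T\bA\bz^{(t)} .
\end{equation}
We bound the contributions of the four terms of \eqref{eq:unroll} to this sum.

The first contribution is $\bd_T^T\bh_{\bs}\le-2\theta\sum_{i\in S_T}y_i+C\eta^3m$, by \eqref{eq:margin}. The second is at most $C\eta^3m$, because $\|\bu_t\|\le C\sqrt m$ and $\|\bW^t\|\le\lambda^t$.

For the third, write $\bd_{t-1-j}=\frac12(\bd_t+\bd_{t-1})-\frac12\bu_t-\sum_{l=1}^j\bu_{t-l}$. The first part telescopes, so
\[
\sum_{t=0}^T\bu_t^T\bQ_j\bd_{t-1-j}=\frac12\bd_T^T\bQ_j\bd_T-\frac12\sum_{t=0}^T\bu_t^T\bQ_j\bu_t-\sum_{l=1}^j\sum_{t=0}^T\bu_t^T\bQ_j\bu_{t-l}\le(j+1)\delta_jV .
\]
Summing over $j$ gives at most $C\eta^{1/5}V$.

For the fourth, note that $k_j=\frac1m\sum_aa(1-a)^j$, where $a\in[0.9\mu,1)$ runs over the $n$ eigenvalues of $\mu\bA^T\bA/m$. Fix $a$ and $i$, and let $\chi_t:=\bone_{\{i\in S_t\}}$ and $\bar\chi_t:=\sum_ja(1-a)^j\chi_{t-1-j}$. Their contribution is
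\[
\frac{4y_i^2}m\sum_{t=0}^T(\chi_t-\chi_{t-1})\bar\chi_t .
\]
At the first entry, $\bar\chi_t=0$. At an exit, $\bar\chi_t\ge a$. At the next entry $t'$, if there is one, $\bar\chi_{t'}\le(1-a)\bar\chi_t$. So the sum over $t$ is at most $-a^2e_i$. The fourth contribution is therefore at most $-(n/m)(0.9\mu)^2X\le-cX$.

Insert these bounds in \eqref{eq:sum}. By \eqref{eq:y},
\[
C\eta^{1/5}\|\bd_T\|^2\le C\eta^{1/10}\sum_{i\in S_T}y_i+\eta^3m .
\]
For small $\eta$, we conclude that
\begin{equation}\label{eq:energy}
\theta\sum_{i\in S_T}y_i+\frac c2X\le C\eta^3m .
\end{equation}
If $|S_T|>\eta m$, then \eqref{eq:y} gives $\sum_{i\in S_T}y_i\ge\eta^2m/4$, which contradicts \eqref{eq:energy}. This completes the induction.

Now \eqref{eq:energy} holds for every $T$, so there are only finitely many exits. The sign pattern is eventually a constant $\bs'$, and the iterates then converge to $\bz_{\bs'}$. In the limit $\bs'\odot\bh_{\bs'}\ge0$, so $\bs'$ is stable by Lemma \ref{lem:stable}.
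\end{proof}

\section{Proofs of Theorem \ref{th:count} (Lower Bound) and Theorem \ref{th:traps}}\label{app:lower}

The following proposition, with $\mu=1/2$ and arbitrary $\omega$, completes the proof of Theorem \ref{th:count}.

\begin{proposition}\label{prop:main}
Fix $\alpha\ge\alpha_0$, $0<\mu\le0.9$ and $0<\omega\le0.01$. There are $\rho>0$ and a set $\cT$ of stable patterns, determined by $(\bg,\bP)$, such that w.h.p.:
\begin{enumerate}
\item[(i)] $|\cT|\ge\exp(n(\Sigma(\alpha)-\omega))$;
\item[(ii)] $|\bg^T\bh_{\bs}|\le\omega m$ and $\|\bh_{\bs}\|\le0.7\sqrt m$ for all $\bs\in\cT$;
\item[(iii)] at most a fraction $\exp(-c_*n/5)$ of the pairs in $\cT^2$ have $\|\bh_{\bs}-\bh_{\bs'}\|\le\sqrt m/2$;
\item[(iv)] for all $\bs\in\cT$, RWF converges to a spurious minimizer from almost every point within distance $\rho$ of $\bz_{\bs}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For small $\tau$, \eqref{eq:psi} gives $|\partial_\tau\psi_\tau|\le C(1+g^2+\xi^2)\exp(C\tau(g^2+\xi^2))$. As $\tau_*=\cO(\kappa)$, it follows that $\|\psi_{\tau_*}-1\|_4\le C\kappa\le\kappa^{3/4}/2$.

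We modify this law to create a margin. Given $g$, condition the variable $U$ of Appendix \ref{app:rate} on $|U|\ge\theta'$, and rescale it by a constant to have unit second moment. By dominated convergence, the resulting density $\psi$ tends to $\psi_{\tau_*}$ in $L^4$ as $\theta'\downarrow0$. For small $\theta'$, condition \eqref{eq:nice} therefore holds, and \eqref{eq:Psistar} gives $\Psi_*\ge\kappa(\Sigma(\alpha)-\omega/2)$. Under $\nu_*$ we have $sh\ge\theta$ almost surely, for some $\theta>0$. Integrals of continuous functions of quadratic growth are $\mathsf W$-continuous. So, for any $\eta$, all patterns in $\cF_\epsilon$ satisfy \eqref{eq:margin} and (ii) once $\epsilon$ is small.

Let $\delta:=\kappa\min\{\omega,c_*\}/200$. Choose $\eta_1$ small enough for Lemma \ref{lem:trap}, with $8\eta_1^{4/5}\le0.01$, and set $\rho:=\eta_1^3$. Choose $\epsilon_1$ so that Lemma \ref{lem:whp} applies and $\cF_{\epsilon_1}$ satisfies (ii) and \eqref{eq:margin} with $\eta_1$. Let $\cT$ be the set of stable patterns in $\cF_{\epsilon_1}$. Lemma \ref{lem:trap} gives (iv). Indeed, the limiting pattern has $|\bg^T\bh_{\bs'}|\le m/2<\|\bg\|^2$, so $\bz_{\bs'}\ne\pm\bx$.

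Next, choose a small $\eta_2$ with $H(\eta_2)\le\delta$ and $4\eta_2+8\eta_2^{4/5}\le\epsilon_1^2/4$. Choose $\epsilon_2\le\epsilon_1/2$ so that $\cF_{\epsilon_2}$ satisfies \eqref{eq:margin} with $\eta_2$. Lemma \ref{lem:trap} maps every $\bs\in\cF_{\epsilon_2}$ to a stable $\bs'$ with $\mathsf W(L_{\bs},L_{\bs'})\le\epsilon_1/2$, that is, to an element of $\cT$. Each image has at most $\ee^{mH(\eta_2)}$ preimages. Lemma \ref{lem:whp} now gives
\[
|\cT|\ge\ee^{m(\Psi_*-2\delta)},\qquad\frac{|\cP_{\epsilon_1}|}{|\cT|^2}\le\ee^{-m(c_*\kappa/4-5\delta)} .
\]
These bounds imply (i) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:traps}]
We use the randomness of $\bA$ that $(\bg,\bP)$ does not reveal. Write $\bA=[\bg,\bB]$ and
\[
\bB=\bg\bk^T/\|\bg\|+\bB_\perp,\qquad\bB_\perp^T\bg=0 .
\]
Then $\bk\sim\cN(0,\bI_{n-1})$ is independent of $(\bg,\bB_\perp)$, which determines $\bP$ and $\cT$. Condition on $(\bg,\bB_\perp)$. We may assume (i)--(iii), $0.9m\le\|\bg\|^2\le1.1m$, and that the singular values of $\bB_\perp$ lie in $[\sqrt m/2,2\sqrt m]$.

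Let $\bw_{\bs}$ consist of the last $n-1$ entries of $\bz_{\bs}$, and let $\beta_{\bs}:=\bg^T\bh_{\bs}/\|\bg\|^2$. Then
\begin{equation}\label{eq:z1}
\bh_{\bs}=\beta_{\bs}\bg+\bB_\perp\bw_{\bs},\qquad\bz_{\bs}^T\bx=\beta_{\bs}-\bk^T\bw_{\bs}/\|\bg\| .
\end{equation}
So $\bw_{\bs}$ does not depend on $\bk$. By (ii), $\|\bw_{\bs}\|\le2$, and $\|\bh_{\bs}-\bh_{\bs'}\|>\sqrt m/2$ implies $\|\bw_{\bs}-\bw_{\bs'}\|\ge1/5$.

Draw $K:=\lceil\ee^{c_*n/20}\rceil$ patterns independently and uniformly from $\cT$. By (iii), their vectors $\bw_{\bs}$ are $1/5$-separated w.h.p. Sudakov's minoration and Gaussian concentration then show that, w.h.p., one of them has $\bk^T\bw_{\bs}\ge c'\sqrt n$, where $c'>0$ is universal. If the fraction of $\cT$ with this property were below $1/(2K)$, the sample would miss it with conditional probability at least $1/2$. Hence, w.h.p., at least $|\cT|/(2K)$ patterns have the property.

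Take $\omega\le\min\{0.01,c'\sqrt\kappa/10\}$. By \eqref{eq:z1}, these patterns satisfy $|\bz_{\bs}^T\bx|\ge c'\sqrt\kappa/2$. By (ii) and \eqref{eq:spec}, they satisfy $\|\bz_{\bs}\|\le3/4$. Decreasing $\rho$ to at most $\min\{1,c'\sqrt\kappa\}/4$ gives (a) with $c_3=c'/5$, and (iv) gives (b). Finally, $\frac12\log\frac{4\ee}{\pi^2-4}>0.3$ and $\omega+c_*/20\le0.06$. So (i) and \eqref{eq:asym} give $|\cT|/(2K)\ge\alpha^{n/2}$ for $\alpha\ge\alpha_0$ and large $n$.
\end{proof}

\end{document}
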